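# Probabilistic Verification of Neural Networks Reduces to Formal Verification in Nearly Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying by sampling that a neural network fails on at most a fraction $\delta$ of an $\ell_\infty$ ball takes about $1/\delta$ samples. We prove that the samples can be confined to a random affine subspace of dimension $O(\log(1/\delta)\log\log(1/\delta))$, whatever the input dimension and the network. Our construction recombines the binary digits of a few random inputs. For any fixed $\eta>0$ and fixed confidence, it yields $O(\delta^{-1-\eta})$ uniformly distributed points that hit any given set of relative volume $\delta$. Their convex hull stays inside the ball and has a closed-form support function, so linear relaxation-based perturbation analysis (LiRPA) can bound all of them at once. One formal verification of this low-dimensional polytope therefore certifies an exponentially small violation rate. The dimension is optimal up to the $\log\log(1/\delta)$ factor, whereas a box-shaped parametrization needs quadratically many variables, up to logarithms.

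## 1 Introduction

Neural networks deployed in safety-critical systems need guarantees on their behavior under input perturbations. In robustness verification, the property is encoded in the sign of a scalar output $f$, and the goal is to show that $f>0$ on a region $\mathcal C=\{x\in\mathbb R^d:\|x-x_0\|_\infty\le\varepsilon\}$. The problem is NP-hard [12], and the input dimension $d$ is an essential source of its difficulty [10]. LiRPA methods [28, 27, 23] scale to large networks, but they must account for every corner of $\mathcal C$, however unlikely.

Marzari, Cicalese and Farinelli [16] proposed PT-LiRPA, which runs LiRPA with reachable sets estimated from random samples. Through the tolerance limits of Wilks [26], their bounds hold outside a fraction $\delta$ of $\mathcal C$, at a cost of at least order $1/\delta$ samples. To go beyond the sample, they extrapolate with extreme value theory (EVT). However, no such extrapolation is valid for every network (Proposition 2.2). Assumption-free sampling thus stops at values of $\delta$ for which $1/\delta$ evaluations are affordable.

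This leads to two research questions: (i) *Can formal bounds turn a few samples into a tolerance limit with exponentially small $\delta$, for every network?* (ii) *How small can the dimension of the formally verified region be?*

**Our Contributions.** Let $K=\ln(1/\delta)$ and let $1-\gamma$ be the confidence. We construct a random finite set $X\subset\mathcal C$, independent of the network, with the following properties for every fixed $\eta>0$.

- It hits any given set of relative volume $\delta$ with probability at least $1-\gamma$, and it lies in an affine subspace of dimension $O(K\ln(K/\gamma))$ (Theorem 3.10).
- It consists of at most $4\delta^{-1-\eta}\ln(1/\gamma)$ uniformly distributed points, nearly the sample size of Wilks. Hence $\min_X f$ is a two-sided estimate of an extreme quantile of $f$ (Theorem 4.1).
- Linear functions are minimized over $X$ in closed form. LiRPA only has to replace one $\ell_1$ norm by a nested sum and maximum (Lemma 3.2).

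This answers (i), and it answers (ii) up to a factor $\ln K$. Every construction needs dimension $\Omega(\min\{d,K\})$, and an affine image of a box needs $\Omega(\min\{d,K^2/\ln^2K\})$ variables (Theorem 3.11).

Section 2 gives the background. Section 3 presents the construction, the proofs and an example. Section 4 describes the verification procedure, and Section 5 discusses its limitations.

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Probabilistic Verification.** Besides [16], the closest approaches are PROVEN [25] and its refinement [20], which apply concentration inequalities to LiRPA's linear bounds. They can reach very small $\delta$, but only when those relaxations are accurate. Concentration of measure [22] also gives small $\delta$ from verified Euclidean neighborhoods of samples, but these neighborhoods are full-dimensional. Branching methods [4, 15] partition the $d$-dimensional input space. Multilevel splitting [24] estimates rare events, with an accuracy that depends on the mixing of a Markov chain. Randomized smoothing [5] certifies a modified classifier. Our reduction concerns the original network and works with any sound verifier.

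**Hashing.** Over $\mathbb F_2$, a random affine subspace of dimension $O(K)$ hits a set of density $e^{-K}$, by pairwise independence. This underlies approximate counting [21], quantile estimation by optimization [7], and quantitative verification of binarized networks [3]. These subspaces are defined by parity constraints and generally have full dimension over $\mathbb R$. We obtain a counterpart over the reals, where linear relaxations operate.

**Random Subspaces.** Sharp intersection results are known for convex cones [2], and for classifiers whose decision boundaries have small curvature [8]. For arbitrary subsets of the sphere, Klartag and Regev [13] show that a random subspace of dimension $d/2$ accurately samples sets of measure $\exp(-d^{1/3})$. In Gaussian space, a hitting statement in dimension $O(K)$ can be derived from Neeman's noise stability theorem [19]. Transporting it to the cube requires a nonlinear map, which destroys the affine structure. We know of no earlier result of this kind for arbitrary subsets of the cube with dimension polylogarithmic in $1/\delta$ and independent of $d$.

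**Techniques.** Recombining blocks of independent samples is the idea behind product-form estimators [14]. Our box is the hashing embedding of [18], applied to binary digits, and our nesting is inspired by two-level perfect hashing [9]. Lemma 3.5 is a case of hypercontractivity for the erasure channel [17], which we prove for completeness. The condition in Lemma 3.7 is a form of blockwise density [11], or spreadness [1].

### 2.2 Notation and Problem Formulation

Let $\mu$ be the uniform probability measure on $\mathcal C$. We assume only that $f:\mathcal C\to\mathbb R$ is continuous. Its *violation rate* is $\mu\{f\le0\}$. Its $t$-quantile $q_f(t)=\inf\{s:\mu\{f\le s\}\ge t\}$ satisfies

$$\mu\{f<q_f(t)\}\le t\le\mu\{f\le q_f(t)\}.\tag{1}$$

**Definition 2.1 (Probabilistic soundness).** A randomized verifier is $(\delta,\gamma)$-*sound* if, for every $f$ with violation rate at least $\delta$, it answers *certified* with probability at most $\gamma$.

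In the notation of [16], $\delta=1-R$ and $\gamma=1-\psi$. Evaluating $f$ on $n$ independent samples is $(\delta,\gamma)$-sound when $(1-\delta)^n\le\gamma$, which is Wilks' condition.

Theorem 3.7 of [16] uses the asymptotic estimator of de Haan [6] to state a bound on all of $\mathcal C$. The following observation shows that this cannot hold for all networks at a fixed sample size.

**Proposition 2.2.** *Let $\hat l$ be any almost surely finite statistic of the values of a neuron at $n$ uniform samples from $[-1,1]^d$. For every $\zeta>0$, there is a second-layer pre-activation $z$ of a ReLU network with*

$$\Pr[\hat l\le z(1,\dots,1)]\le \frac{n}{2^d\,d!}+\zeta.$$

*Proof.* Take $z(x)=x_1-H\,\mathrm{ReLU}(\sum_ix_i-d+1)$. The last unit is active on a simplex of relative volume $1/(2^dd!)$. Unless a sample falls there, $\hat l$ equals the statistic computed for the function $x_1$, whose law does not depend on $H$. Since $z(1,\dots,1)=1-H$, it suffices to take $H$ large. ∎

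We therefore keep Definition 2.1 and aim to make $\delta$ exponentially small.

### 2.3 Linear Relaxation-based Perturbation Analysis

Backward LiRPA [28, 27] bounds each neuron, and finally $f$, by affine functions of the input. It turns these into numerical bounds through

$$\min_{x\in\mathcal C}a^\top x=a^\top x_0-\varepsilon\|a\|_1.\tag{2}$$

This is its only use of the input region. It is therefore sound on any other compact set, once (2) is replaced by the minimum over that set.

## 3 Tolerance Limits in Low Dimension via Recombination

We work with the binary digits of the input. For $s\in\{\pm1\}^{[d]\times\mathbb N}$, let

$$\pi(s)_i=x_{0,i}+\varepsilon\sum_{r\ge1}2^{-r}s_{i,r}.$$

The map $\pi$ is affine, and it sends uniform strings to uniform points of $\mathcal C$. It thus suffices to find hitting families of strings whose real span has small dimension, regardless of their length.

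**Definition 3.1 (Recombination tree).** A recombination tree $\mathcal T$ is a finite rooted tree whose internal nodes are *choice* nodes or *split* nodes. Given a set $J$ of positions, it generates a random family $\mathcal T(J)\subseteq\{\pm1\}^J$ as follows.

- A leaf draws a uniform string $s\in\{\pm1\}^J$ and returns $\{s,-s\}$.
- A choice node runs its children independently on $J$ and returns the union of their families.
- A split node with $B$ children assigns each position independently and uniformly to one of the blocks $J_1,\dots,J_B$. It runs child $b$ on $J_b$, independently for each $b$, and returns the Cartesian product of the families.

A *selection* keeps the root, all children of each kept split node, and one child of each kept choice node. It also gives a sign to each kept leaf. Selections index the strings of $\mathcal T(J)$. We write $k=k(\mathcal T)$ for the number of leaves and $n=n(\mathcal T)$ for the number of selections.

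Now take $J=[d]\times\mathbb N$, and set $X=\pi(\mathcal T(J))$ and $\mathcal S=\operatorname{conv}X$. If leaf $v$ receives the positions $J_v$ and draws $s^v$, define $U\in\mathbb R^{d\times k}$ by

$$U_{iv}=\sum_{r:\,(i,r)\in J_v}2^{-r}s^v_{i,r}.$$

For $y\in\mathbb R^k$, compute $\|y\|_{\mathcal T}$ from the leaf values $|y_v|$ by taking maxima at split nodes and sums at choice nodes. Define $\|y\|_{\mathcal T}^*$ by exchanging maxima and sums. Both take $O(k)$ operations, after nodes with a single child are contracted.

**Lemma 3.2 (Geometry of the recombined sample).** *The point of each fixed selection is uniform on $\mathcal C$. Moreover,*

$$\mathcal S=\{x_0+\varepsilon Uy:\|y\|_{\mathcal T}\le1\}\subseteq\mathcal C,$$

*so $\mathcal S$ has dimension at most $k$, and*

$$\min_{x\in X}a^\top x=\min_{x\in\mathcal S}a^\top x=a^\top x_0-\varepsilon\|U^\top a\|_{\mathcal T}^*.\tag{3}$$

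*Proof.* The position sets of the kept leaves partition $J$. Given the partitions, the selected string is a concatenation of independent uniform strings, so it is uniform. Its image is $x_0+\varepsilon Uy$, where $y_v$ is the sign of leaf $v$ if that leaf is kept, and $0$ otherwise.

By induction, the convex hull of these vectors $y$ is the unit ball of $\|\cdot\|_{\mathcal T}$. At a split node it is the product of the children's balls, so support functions add. At a choice node it is the convex hull of their union, so the support function is their maximum. This gives (3). Finally, $\mathcal S\subseteq\mathcal C$ by convexity. ∎

**Definition 3.3.** A tree is $(K,g)$-*hitting* if, for every finite $J$ and every $A\subseteq\{\pm1\}^J$ of density at least $e^{-K}$,

$$\Pr[\mathcal T(J)\cap A=\emptyset]\le e^{-g}.$$

The property is preserved when $K$ or $g$ decreases. A leaf is $(K,e^{-K})$-hitting. A choice node over $T$ copies of a $(K,g)$-hitting tree is $(K,Tg)$-hitting.

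**Lemma 3.4.** *If $\mathcal T$ is $(K,g)$-hitting, then $X$ misses any given Borel set $A\subseteq\mathcal C$ with $\mu(A)\ge e^{-K}$ with probability at most $e^{-g}$.*

*Proof.* For $\zeta>0$, choose a set $A'$ of strings that depends on a finite set $J'$ of positions, has measure at least $e^{-K}$, and differs from $\pi^{-1}(A)$ in measure at most $\zeta$. The tree treats positions independently, so the restriction of $\mathcal T(J)$ to $J'$ has the law of $\mathcal T(J')$. Each of the $n$ strings is uniform. Hence $X$ misses $A$ with probability at most $e^{-g}+n\zeta$. Let $\zeta\to0$. ∎

### 3.1 A First Closed-Form Guarantee

Fix a finite $J$ and a set $A\subseteq\{\pm1\}^J$ of density $\alpha\ge e^{-K}$, and put $\varphi=\mathbf 1_A/\alpha$. For a function $h$ and $D\subseteq J$, let $h_D$ be the average of $h$ over the bits outside $D$. Strings are uniform unless stated otherwise.

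The first step shows that a random fraction $p$ of the positions carries only about a fraction $p$ of the information $K$.

**Lemma 3.5.** *Let $D$ contain each position independently with probability $p$. For $0<\tau\le1$,*

$$\mathbb E_D\,\mathbb E_s\,\varphi_D(s)^{1+\tau}\le e^{\tau(1+\tau)pK}.$$

*Proof.* Put $q=1+\tau$. If $p\ge1/q$, the claim follows from $\varphi_D\le e^K$ and $\mathbb E\varphi_D=1$.

Otherwise, define $r\in[1,q]$ by $1-1/r=p\tau$. We show that every $h\ge0$ satisfies

$$\big(\mathbb E_D\mathbb E_s\,h_D^q\big)^{1/q}\le\|h\|_r.\tag{4}$$

For one bit, normalize $h(s)=1+as$ with $|a|\le1$. Then

$$H:=\mathbb E\,h\ln h=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)},\qquad \mathbb E\,h^q=1+\sum_{j\ge1}\binom q{2j}a^{2j}.$$

Since $1<q\le2$,

$$\binom q{2j}=\frac{q\tau}{(2j)!}\prod_{i=2}^{2j-1}(i-q)\le\frac{q\tau}{2j(2j-1)}.$$

Therefore $\mathbb E\,h_D^q=1+p(\mathbb E\,h^q-1)\le e^{pq\tau H}$. Jensen's inequality under the density $h$ gives $\mathbb E\,h^r\ge e^{(r-1)H}$, that is, $\|h\|_r\ge e^{p\tau H}$. This proves (4) for one bit.

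For more bits, write $J=J'\sqcup J''$. The map $h\mapsto h_D$ is the tensor product of the corresponding maps $\mathcal E'$ and $\mathcal E''$. By induction,

$$\|\mathcal E'\mathcal E''h\|_q\le\big\|\,\|\mathcal E''h\|_{r,J'}\big\|_{q,J''}\le\big\|\,\|\mathcal E''h\|_{q,J''}\big\|_{r,J'}\le\|h\|_r.$$

The middle step is Minkowski's inequality, which applies because $r\le q$.

Finally, $\|\varphi\|_r=\alpha^{-p\tau}\le e^{p\tau K}$. Raising (4) to the power $q$ gives the claim. ∎

We call a split node whose children are all leaves a *box*, since its unit ball is $[-1,1]^k$.

**Proposition 3.6 (One split).** *The set $A$ is hit with probability at least*

*(a) $\exp\!\big(-B(e^{2K/B}-1)/M\big)$, by a split into $B$ choice nodes with $M$ leaves each;*

*(b) $\exp\!\big(-2K/\sqrt k-2K^2/k\big)$, by a box with $k$ leaves.*

*Proof.* Let $Z$ be the average of $\varphi$ over the selections, using only positive signs in case (a). Then $\mathbb EZ=1$, and $\Pr[Z>0]\ge1/\mathbb EZ^2$ by Cauchy–Schwarz.

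(a) Two independent uniform selections agree in $N\sim\mathrm{Bin}(B,1/M)$ blocks. Their strings coincide on the union $D$ of these blocks and are independent elsewhere. Given the selections, $D$ contains each position independently with probability $N/B$. Lemma 3.5 with $\tau=1$ gives

$$\mathbb EZ^2=\mathbb E\varphi_D^2\le\mathbb E\,e^{2KN/B}=\Big(1+\frac{e^{2K/B}-1}{M}\Big)^B.$$

(b) Sign vectors $y,y'$ produce uniform strings whose pairs of bits are independent across positions, each with correlation $\rho=y^\top y'/k$. In terms of Fourier coefficients, the expected product of the two values of $\varphi$ is

$$\sum_{V\subseteq J}\rho^{|V|}\hat\varphi(V)^2\le\sum_{V\subseteq J}|\rho|^{|V|}\hat\varphi(V)^2=\mathbb E\varphi_D^2\le e^{2K|\rho|},$$

where $D$ has inclusion probability $|\rho|$. For independent uniform $y,y'$, the variable $\rho$ is a mean of $k$ independent signs. Thus $\mathbb E|\rho|\le k^{-1/2}$, and changing one sign moves $|\rho|$ by at most $2/k$. The bounded-differences bound $\mathbb E\,e^{t(|\rho|-\mathbb E|\rho|)}\le e^{t^2/(2k)}$ with $t=2K$ completes the proof. ∎

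Part (b) already gives dimension $O(K^2)$ at fixed confidence. Theorem 3.11 will show that boxes cannot do substantially better.

### 3.2 Extending Wilks' Guarantee to Nearly Logarithmic Dimension

We now reduce the problem at level $K$ to $B$ problems at level about $K/B$. The set $A$ need not resemble a product, so we first bound all of its block marginals simultaneously. For $I\subseteq[B]$, write $J_I=\bigcup_{b\in I}J_b$.

**Lemma 3.7 (Random blocks flatten every set).** *Let $0<\tau\le1$ and $0<\theta\le1/B$, and put*

$$\Lambda=e^{(1+\tau)K/B}\,\theta^{-1/\tau}.$$

*With probability at least $1-4B\theta$ over the random partition into $B$ blocks, at least half of the strings $s\in A$ satisfy*

$$\varphi_{J_I}(s)\le\Lambda^{|I|}\quad\text{for all nonempty }I\subseteq[B].\tag{5}$$

*Proof.* Draw $s$ uniformly from $A$, independently of the partition. For fixed $I$, the set $J_I$ contains each position independently with probability $|I|/B$. By Lemma 3.5,

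$$\mathbb E\,\mathbb E_{s\in A}\,\varphi_{J_I}(s)^\tau=\mathbb E\big[\varphi\,\varphi_{J_I}^\tau\big]=\mathbb E\,\varphi_{J_I}^{1+\tau}\le e^{\tau(1+\tau)K|I|/B}.$$

By Markov's inequality, (5) fails for this $I$ with probability at most $\theta^{|I|}$. The expected fraction of strings of $A$ that violate (5) is thus at most $(1+\theta)^B-1\le2B\theta$. A second application of Markov's inequality finishes the proof. ∎

**Proposition 3.8 (Splitting).** *Let $K,g>0$, $0<\tau\le1$ and $B\ge1$. Put*

$$g'=g+\ln(9B),\qquad K'=(1+\tau)\frac KB+\frac{4g'}\tau.$$

*If $\mathcal T'$ is $(K',g')$-hitting, then a split node over $B$ copies of $\mathcal T'$ is $(K,g)$-hitting.*

*Proof.* Let $\theta=e^{-g'}=e^{-g}/(9B)$. Take $\Lambda$ from Lemma 3.7, and let $M=\lceil\Lambda/\theta\rceil\le2\Lambda/\theta$. Then

$$\ln(M/\theta)\le(1+\tau)\frac KB+\frac{g'}\tau+2g'+\ln2\le K'.\tag{6}$$

*Step 1: independent samples.* Suppose first that each block receives $M$ independent uniform strings. Fix a partition for which the conclusion of Lemma 3.7 holds. Let $h$ equal $\varphi$ on the strings that satisfy (5), and $0$ elsewhere, so that $\beta:=\mathbb Eh\ge1/2$. Since $h\le\varphi$, every nonempty $I$ satisfies

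$$\mathbb E\,h_{J_I}^2=\mathbb E[h\,h_{J_I}]\le\mathbb E[h\,\varphi_{J_I}]\le\beta\Lambda^{|I|}.$$

Let $Z$ be the average of $h$ over the $M^B$ recombinations. Then $\mathbb EZ=\beta$. The fraction of pairs of index vectors that agree exactly on $I$ is at most $M^{-|I|}$, and pairs that agree nowhere give independent strings. Hence

$$\operatorname{Var}Z\le\sum_{I\ne\emptyset}M^{-|I|}\,\mathbb E\,h_{J_I}^2\le\beta\big((1+\Lambda/M)^B-1\big)\le2B\theta\beta.$$

Chebyshev's inequality gives $\Pr[Z=0]\le4B\theta$. Including the exceptional partitions, the product of the independent samples misses $A$ with probability at most $8B\theta$.

*Step 2: replacement.* Replace the $M$ strings of block $b$ by $\mathcal T'(J_b)$, for $b=1,\dots,B$ in turn. At step $b$, condition on the partition and on the current families of all other blocks. Let $A_b\subseteq\{\pm1\}^{J_b}$ consist of the strings that these families can complete to a string of $A$. The product hits $A$ exactly when the family of block $b$ hits $A_b$. There are two cases.

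- If $A_b$ has density at least $e^{-K'}$, the new family misses it with probability at most $\theta$.
- Otherwise, by (6), the old family already missed it with probability at least $1-Me^{-K'}\ge1-\theta$.

In both cases the replacement increases the probability of missing $A$ by at most $\theta$. After $B$ replacements, this probability is at most $9B\theta=e^{-g}$. ∎

The $M$ independent samples appear only in the proof, and only $\ln M$ enters the requirement on $\mathcal T'$. One application of the proposition already removes the quadratic dependence on $K$, with explicit constants.

**Corollary 3.9.** *Let $K\ge1$, $0<\gamma<1$ and $L=\ln(9K/\gamma)$. Take a split node with $\lceil K/L\rceil$ children, each a choice among $\lceil4L\rceil$ boxes with $\lceil144L^2\rceil$ leaves. This tree is $(K,\ln(1/\gamma))$-hitting.*

*Proof.* By Proposition 3.6(b), each box misses a set of density at least $e^{-6L}$ with probability at most $1-e^{-3/2}\le e^{-1/4}$. Each choice node is therefore $(6L,L)$-hitting. Apply Proposition 3.8 with $\tau=1$ and $B=\lceil K/L\rceil\le K$, for which $g'\le L$ and $K'\le6L$. ∎

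Iterating the proposition saves another logarithm and makes the number of points nearly optimal. This is our main result.

**Theorem 3.10 (Tolerance limits in nearly logarithmic dimension).** *For every $\eta>0$ there is a constant $c_\eta$ with the following property. Let $0<\delta\le1/e$, $0<\gamma\le1/2$ and $K=\ln(1/\delta)$. There is an explicit recombination tree, depending only on $\delta,\gamma,\eta$, with*

$$k\le c_\eta\,K\ln(K/\gamma),\qquad n\le4\,\delta^{-(1+\eta)}\ln(1/\gamma),$$

*such that for every $d$, every $\ell_\infty$ ball $\mathcal C\subset\mathbb R^d$ and every Borel set $A\subseteq\mathcal C$ with $\mu(A)\ge\delta$,*

$$\Pr[X\cap A\ne\emptyset]\ge1-\gamma.$$

*Proof.* By Lemma 3.4, it suffices to build a $(K,\ln(1/\gamma))$-hitting tree of this size.

*Parameters.* To a level $K$ we associate

$$\ell=\ln K,\qquad B=\lceil K/\ell^4\rceil,\qquad\kappa=\ell^4+9\ell^3.$$

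Fix $K_0=e^{\ell_0}$ so large that $\ell_0\ge4$, $e^{23/\ell_0}\le1+\eta$, and every $K\ge K_0$ satisfies

$$9B\le K,\qquad B\kappa\le(1+10/\ell)K,\qquad1\le\ln^2\kappa\le\ell.\tag{7}$$

In particular, $\kappa\ge\ell_0^4$ and $\ln\kappa\le\ell/2$ for such $K$.

For each $K\ge\ell_0^4$ we construct a $(K,\ln^2K)$-hitting tree $\mathcal T_K$, and we track

$$a(K)=\frac{k(\mathcal T_K)}{K\ln^2K},\qquad b(K)=\max\Big\{1,\frac{\ln n(\mathcal T_K)}K\Big\}.$$

*Base case.* For $\ell_0^4\le K<K_0$, let $\mathcal T_K$ be a choice among $\lceil e^K\ln^2K\rceil$ leaves. Then $a(K)\le2e^{K_0}$. Since $\ln(4\ln^2K)\le K^{3/4}\le K/\ell_0$, we also have $b(K)\le e^{1/\ell_0}$.

*Recursive step.* For $K\ge K_0$ and $0<g\le\ell^2$, put $T=\lceil(g+\ell)/\ln^2\kappa\rceil$. Let $\mathcal T_{K,g}$ be a split node with $B$ children, each a choice among $T$ copies of $\mathcal T_\kappa$. Each child is $(\kappa,g+\ell)$-hitting.

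In Proposition 3.8 with $\tau=1/\ell$, we have

$$g'\le g+\ell\le2\ell^2,\qquad K'\le\ell^4+\ell^3+8\ell^3=\kappa.$$

Thus $\mathcal T_{K,g}$ is $(K,g)$-hitting. We set $\mathcal T_K=\mathcal T_{K,\ell^2}$.

*Size.* By (7), $T\ln^2\kappa\le g+2\ell$ and $\ln T\le\ln(3\ell^2)\le\kappa/\ell$. Therefore

$$k(\mathcal T_{K,g})=B\kappa\cdot T\ln^2\kappa\cdot a(\kappa)\le e^{10/\ell}K(g+2\ell)\,a(\kappa),\tag{8}$$

$$\ln n(\mathcal T_{K,g})\le B\big(\ln T+\kappa\,b(\kappa)\big)\le e^{11/\ell}K\,b(\kappa).\tag{9}$$

For $g=\ell^2$, these give $a(K)\le e^{12/\ell}a(\kappa)$ and $b(K)\le e^{11/\ell}b(\kappa)$.

Along the recursion, $\ell$ at least halves at each step, and every value used is at least $\ell_0$. The sum of $1/\ell$ over all steps is therefore at most $2/\ell_0$. Applying (8) and (9) with $g=\ell$ at the root, and unrolling the recursion below it, we obtain

$$k(\mathcal T_{K,\ell})\le6e^{K_0+24/\ell_0}K\ln K,\qquad\ln n(\mathcal T_{K,\ell})\le e^{23/\ell_0}K\le(1+\eta)K.$$

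*Confidence.* Let $G=\ln(1/\gamma)\ge\ln2$. If $K\ge K_0$, take a choice among $\lceil G/\ell\rceil$ copies of $\mathcal T_{K,\ell}$. It is $(K,G)$-hitting. Both bounds follow from $\ell\lceil G/\ell\rceil\le\ln(K/\gamma)$ and $\lceil G/\ell\rceil\le4G$.

If $1\le K<K_0$, take a choice among $\lceil Ge^K\rceil$ leaves. Then $k\le2e^{K_0}G$ and $n\le4G/\delta$. ∎

### 3.3 Lower Bounds on the Dimension

Any family of uniform points with the hitting property needs $n\ge(1-\gamma)/\delta$, by the union bound. We now show that the dimension is also nearly optimal, and that choice nodes are needed to achieve it.

**Theorem 3.11.** *Let $\mathcal S\subseteq[-1,1]^d$ be a random compact set that hits each Borel set of relative volume at least $e^{-K}$ with probability at least $1/2$.*

*(a) If $\mathcal S$ always lies in an affine subspace of dimension $k$, then*

$$k\ge\frac{\min\{d,\lfloor K/\ln4\rfloor\}-1}{\log_25}.$$

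*(b) If $\mathcal S$ is always an affine image of $[-1,1]^k$, with $k\ge3$ and $d\ge3(k+1)$, then*

$$K<24\sqrt{k+1}\,\ln(4k+4).$$

*Proof.* (a) Let $t=\min\{d,\lfloor K/\ln4\rfloor\}$. For $s\in\{\pm1\}^t$, the set $A_s=\{x:s_ix_i>1/2\text{ for all }i\le t\}$ has relative volume $4^{-t}\ge e^{-K}$. Thus $\mathcal S$ hits at least $2^{t-1}$ of these sets in expectation.

Choose a point of $\mathcal S$ in each set that is hit. The pairwise $\ell_\infty$ distances of these points lie in $(1,2]$. Within the affine subspace, the balls of radius $1/2$ around them are disjoint and lie in one ball of radius $5/2$. Comparing $k$-dimensional volumes, there are at most $5^k$ points. Hence $2^{t-1}\le5^k$.

(b) Put $m=k+1$ and $\zeta=1/(2m)$. Treating the center as an additional column, every point of $\mathcal S$ has the form $Vy$ with $y\in[-1,1]^m$. Because $\mathcal S$ lies in the cube, each row of $V$ has $\ell_1$ norm at most $1$. Let $v(i)$ be the position of an entry of largest magnitude in row $i$, and let $\sigma_i\in\{\pm1\}$ be its sign.

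Suppose that $s_i(Vy)_i>1-\zeta$ for a sign $s_i$. Then row $i$ has norm above $1/2$, so $|V_{i,v(i)}|>\zeta$. The other entries contribute at most $1-|V_{i,v(i)}|<1-\zeta$. It follows that

$$s_i\sigma_i\,y_{v(i)}>0.\tag{10}$$

Independently of $\mathcal S$, draw uniform signs $s_i$. Let $I$ contain each of the first $3m$ coordinates independently with probability $2/\sqrt m$, and put

$$A=\{x:s_ix_i>1-\zeta\text{ for all }i\in I\}.$$

Among the first $3m$ coordinates there are $m$ disjoint pairs $\{i,j\}$ with $v(i)=v(j)$. Given $V$, each pair independently has $i,j\in I$ and $s_i\sigma_i\ne s_j\sigma_j$ with probability $2/m$. By (10), one such pair prevents a hit. Hence $\Pr[\mathcal S\cap A\ne\emptyset]\le e^{-2}$.

On the other hand, $A$ has relative volume $(4m)^{-|I|}$. By Markov's inequality, $|I|\le24\sqrt m$ with probability at least $3/4$. If $K\ge24\sqrt m\ln(4m)$, the hitting probability would be at least $3/8>e^{-2}$, a contradiction. ∎

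### 3.4 Example of Reachable Set Computation

Consider $m$ first-layer neurons $w^\top x+b$. On $\mathcal C$, each has a reachable set of half-width $\varepsilon\|w\|_1$. On $\mathcal S$, the half-width is $\varepsilon\|U^\top w\|^*_{\mathcal T}$, which is never larger.

A uniform $u\in[-1,1]$ satisfies $\mathbb Ee^{tu}\le e^{t^2/6}$, and $X$ is symmetric about $x_0$. By a union bound over neurons and selections, with probability at least $1-\gamma$ all $m$ neurons satisfy

$$\|U^\top w\|^*_{\mathcal T}\le\|w\|_2\sqrt{\tfrac23\ln(mn/\gamma)}.\tag{11}$$

For the tree of Theorem 3.10, this replaces a factor of up to $\sqrt d$ by $O(\sqrt{\ln(m/(\delta\gamma))})$.

For a numerical illustration, take the tree of Proposition 3.6(a) with $M=350{,}000$, the sample size used in [16]. This tree does not reduce the dimension, but its constants are small. It has $n=(2M)^B$ selections, and evaluating (3) takes $BM$ inner products. Let $\gamma=0.01$, $m=10^4$ and $d=3072$, and suppose that the entries of $w$ have equal magnitude.

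| Verified set | Certified $\delta$ | Bound on half-width divided by $\varepsilon\Vert w\Vert_2$ |
|---|---|---|
| $M$ independent samples | $1.4\cdot10^{-5}$ | 4.3 |
| Recombination, $B=8$ | $3\cdot10^{-11}$ | 9.0 |
| Recombination, $B=16$ | $2\cdot10^{-19}$ | 12.4 |
| All of $\mathcal C$ | $0$ | 55.5 |

## 4 Recombination Framework for Neural Network Verification

Prepending the linear layer $y\mapsto x_0+\varepsilon Uy$ to $f$ gives a network with $k$ inputs. This layer can be merged into the first one, so the number of nonlinear units does not change. Any sound verifier can then be run on $\|y\|_{\mathcal T}\le1$.

Algorithm 1 does this with LiRPA and branches on partial selections. The minimum of a linear function over the completions of a partial selection is found by the same bottom-up pass as in (3), with the decided children and signs held fixed.

**Algorithm 1: LiRPA on a recombined sample**

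1. Build the tree of Theorem 3.10 and draw $U$.
2. Initialize a queue with the empty partial selection.
3. While the queue is not empty, remove one element.
   - If it is a complete selection, evaluate $f$ at its point $x$. If $f(x)\le0$, return *not robust* together with $x$.
   - Otherwise, compute a LiRPA lower bound over its completions. If the bound is not positive, pick a kept but undecided choice node or leaf, and add all ways of deciding it to the queue.
4. Return *certified*.

**Theorem 4.1 (Probabilistic guarantees).** *Fix $f$, and let $X$, $\mathcal S$ and $n$ come from Theorem 3.10.*

*(a) With probability at least $1-\gamma$, every valid lower bound $\underline f$ of $f$ on $X$, and hence every one on $\mathcal S$, satisfies $\mu\{f<\underline f\}\le\delta$.*

*(b) With probability at least $1-2\gamma$,*

$$q_f\!\left(\frac{\gamma\,\delta^{1+\eta}}{4\ln(1/\gamma)}\right)\le\min_{x\in X}f(x)\le q_f(\delta).$$

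*(c) Algorithm 1 is $(\delta,\gamma)$-sound. It always certifies a network that is robust on $\mathcal C$. If the violation rate is at most $\gamma/n$, it certifies with probability at least $1-\gamma$.*

*Proof.* By (1) and Theorem 3.10, $X$ hits $\{f\le q_f(\delta)\}$ with probability at least $1-\gamma$. On this event, $\underline f\le\min_Xf\le q_f(\delta)$. Together with (1), this proves (a) and the upper bound in (b).

Each point of $X$ is uniform, so $\Pr[\min_Xf<q_f(t)]\le nt$ by (1). The bound on $n$ now gives the lower bound in (b).

Algorithm 1 terminates because the tree is finite, and it certifies exactly when $f>0$ on $X$. Soundness follows from Theorem 3.10 with $A=\{f\le0\}$. The other two claims follow from $X\subseteq\mathcal C$ and the union bound. ∎

No union bound over neurons or branches is needed. The only probabilistic event behind soundness is that $X$ hits one fixed set, and all intermediate bounds are formally valid on the points they cover.

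## 5 Assumptions and Limitations

The guarantees concern the uniform distribution on $\mathcal C$, and the network must be fixed before $U$ is drawn. A small violation rate does not exclude adversarial inputs. We use exact real arithmetic. If only $r$ digits per coordinate are drawn, the same hitting guarantees hold for the uniform distribution on a grid with $2^r$ levels per coordinate.

The reduction lowers the dimension and narrows the reachable sets, but the remaining verification problem can still be hard. In the worst case, Algorithm 1 visits all $n$ selections, so we claim no worst-case speedup over sampling. We report no experiments.

The constant $c_\eta$ obtained from our proof is very large. Proposition 3.6 and Corollary 3.9 give explicit parameters. Finally, we do not know whether the factor $\ln K$ between Theorems 3.10 and 3.11(a) can be removed.

## 6 Conclusion

We showed that Wilks' guarantee survives when nearly the same number of samples is confined to a subspace of nearly logarithmic dimension. For every network, certifying a violation rate $\delta$ at fixed confidence thereby reduces to one formal verification problem with $O(\log(1/\delta)\log\log(1/\delta))$ inputs. This is optimal among affine restrictions, up to the last factor. It also gives a rigorous reason to combine sampling with linear relaxation: the relaxation can process exponentially many samples that are never generated individually.
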